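# Training the Optimally Weighted Moving Average $T^2$ Control Chart with Limited Separable Gaussian Observations: Closed-Form Loss and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally weighted moving average $T^2$ control chart (OWMA-TCC) obtains its weights and its covariance estimate from the same $N$ training windows, each containing $W$ observations of $p$ variables. Its existing theory requires $N>pW$, and its control limit treats the weights as fixed. This paper studies what happens when $N$ is only proportional to $p+W$. Consider a stationary Gaussian process with separable covariance. Let $W/N\to\rho_1>0$ and $p/N\to\rho_2>0$, with $\rho_1+\rho_2<1$, and put $D=\rho_1-\rho_2$. If
$$8(\rho_1+\rho_2)<3+6D^2-D^4,$$
the weight equations have exactly one solution, except with exponentially small probability. We obtain its detectability loss in closed form, and its finite-sample loss distribution up to an exponentially small error. The nominal control limit then remains asymptotically valid, and the trained weights give a higher limiting detection rate than the population-optimal weights. Under the reverse strict inequality, the loss formula fails and the expected number of local optima is exponentially large. For general covariances with fixed $p$ and subexponential condition number, we also prove a limit law and show that the false alarm rate can far exceed its nominal value.

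## 1. Introduction

Zhao et al. [1] introduced the OWMA-TCC to detect intermittent faults in autocorrelated data; a related scheme is applied to trains in [2]. The chart smooths all variables with one weight vector, chosen to maximize a detectability index computed from training data. In [1], the weights are characterized by nonlinear equations, a solution is shown to exist, and a fixed-point iteration is recommended on empirical grounds.

That analysis assumes a nonsingular $pW\times pW$ sample covariance matrix, and hence $N>pW$. Moreover, the $F$ distribution behind the control limit is derived for weights that do not depend on the training data. It is therefore natural to ask how many windows are needed to learn the weights, and what reusing those windows does to the chart.

For a linear adaptive filter, the corresponding question is answered by the Reed–Mallett–Brennan (RMB) law [3]. Later work treats diagonal loading [4] and fixed-dimensional minimax bounds [5]. The power of Hotelling's test in proportional dimension is given in [6]. The OWMA problem, however, is bilinear and nonconvex. For related bilinear regression models, alternating minimization has been analyzed rigorously with fresh data at each step [7], and by the nonrigorous replica method when data are reused [8].

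Our approach counts critical points by the Kac–Rice formula. Transitions from many critical points to the minimum possible number are known for spherical models with an external field [9–11] and have been studied for constrained least squares [12]. The closest in method is the multi-species analysis of Huang and Sellke [11]. For single-index empirical risks, Montanari and Saeed [13] characterize all local minima above a sufficient sample ratio, leaving uniqueness and the exact threshold conjectural. These results do not cover the present problem, which is a min–max problem for a trilinear field under two affine constraints.

The contributions are as follows. The first four concern separable Gaussian processes with $W$ and $p$ proportional to $N$.

1) Under the inequality in the abstract, the weight equations have a unique solution with high probability, and the iteration of [1] finds it from every feasible start. The inequality holds whenever $\lim N/(p+W)>8/3$.

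2) In that region, a bilinear counterpart of the RMB law is obtained, both as a limit and as a finite-sample density with exponentially small error.

3) Beyond the boundary of that region, the limit law fails and the expected number of local optima grows exponentially.

4) Inside the region, the limiting false alarm and detection rates are determined.

5) When $p$ is small relative to $N$, a limit law is proved without separability, under a mild conditioning assumption.

Section 2 formulates the problem, and Section 3 counts the solutions of the weight equations. Section 4 proves the main results. Section 5 treats nonseparable processes, Section 6 gives numerical values, and Section 7 concludes.

**Notation:** We put $n=N-1$, $n_1=W-1$, $n_2=p-1$, $n_3=n-1$ and $\rho_3=1$. The all-ones vector is $\mathbf 1$, the first coordinate vector is $e_1$, and $\mathbb C_+$ is the open upper half-plane. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$. A quantity is *exponentially small* if it is at most $e^{-\epsilon N}$ for some $\epsilon>0$ and all large $N$.

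## 2. Methodology

### 2.1. Preliminaries

We use Gaussian concentration, the standard bounds on extreme singular values of Gaussian matrices [14], and the following two results.

**Lemma 1** (Kac–Rice formula [15, Chapter 6]). Let $\mathcal Y$ be a smooth field on a manifold, depending linearly on finitely many Gaussian variables. Suppose its gradient has a nondegenerate distribution at each point $o$, with density $p_o$. Then almost surely all critical points are nondegenerate. For every nonnegative measurable function $\phi$ of the point and the field,
$$\mathbb E\sum_{o:\nabla\mathcal Y(o)=0}\phi=\int \mathbb E\big[\phi\,|\det\nabla^2\mathcal Y(o)|\ \big|\ \nabla\mathcal Y(o)=0\big]\,p_o(0)\,do .$$

**Lemma 2** (Gordon [16]). Let $\mathcal X_{y,w}$ and $\mathcal X'_{y,w}$ be continuous centered Gaussian processes on a product of compact sets. Suppose
$$\mathbb E\,\mathcal X_{y,w}\mathcal X_{y',w'}\ge\mathbb E\,\mathcal X'_{y,w}\mathcal X'_{y',w'},$$
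with equality when $y=y'$. Then, for every continuous deterministic $\psi$ and every $r$,
$$\mathbb P\{\min_y\max_w(\mathcal X+\psi)\ge r\}\ge\mathbb P\{\min_y\max_w(\mathcal X'+\psi)\ge r\}.$$

### 2.2. The trained control chart

Let $W,p\ge2$. The training windows $X_1,\dots,X_N\in\mathbb R^{W\times p}$ are independent segments of a stationary Gaussian process with autocovariances $R_l$. We assume $\Gamma=[R_{i-j}]_{i,j\le W}\succ0$.

A weight vector $a$ is *feasible* if $\mathbf 1^Ta=1$. Let $\tilde S(a)$ and $\tilde\Sigma(a)$ be the sample and population covariance matrices of $X_i^Ta$, and let $\bar X$ be the mean training window. For a new window $X$, the chart of [1] alarms when
$$T^2=a^T(X-\bar X)\tilde S(a)^{-1}(X-\bar X)^Ta>\delta^2=\frac{p(N^2-1)}{N(N-p)}\mathbb F_\alpha(p,N-p), \tag{1}$$
where $\mathbb F_\alpha$ is the upper $\alpha$-quantile of the $F$ distribution.

For a given fault direction $\xi\ne0$, define
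$$\hat\beta(a)=\tfrac12\xi^T\tilde S(a)^{-1}\xi,\qquad \beta(a)=\tfrac12\xi^T\tilde\Sigma(a)^{-1}\xi,\qquad \beta^*=\max_{\mathbf 1^Ta=1}\beta(a).$$
The OWMA-TCC uses a feasible maximizer $\hat a$ of $\hat\beta$. A *stationary weight* is a critical point of $\hat\beta$ on the feasible hyperplane. Stationary weights are exactly the solutions of the first-order equations in [1, Theorem 2].

An orthogonal transformation of the sample gives $n\tilde S(a)=\sum_{i=1}^nY_i^Taa^TY_i$. Here the $Y_i$ are independent centered windows, independent of $\bar X$. Put
$$\hat Q(a,v)=\frac1n\sum_{i=1}^n(a^TY_iv)^2,\qquad Q(a,v)=v^T\tilde\Sigma(a)v .$$
Then
$$\frac1{2\hat\beta(a)}=\min_{\xi^Tv=1}\hat Q(a,v),\qquad\text{attained at}\quad v(a)=\frac{\tilde S(a)^{-1}\xi}{2\hat\beta(a)}. \tag{2}$$
The linear system solved at each step of the iteration in [1] is the Lagrange system for
$$a\ \mapsto\ \arg\min_{\mathbf 1^Ta'=1}\hat Q(a',v(a)). \tag{3}$$

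**Proposition 1.** If $N\ge p+W$, the following hold almost surely.

(i) The function $\hat Q$ is positive and coercive on $\mathcal A=\{\mathbf 1^Ta=1,\ \xi^Tv=1\}$, so $\hat a$ exists.

(ii) Stationary weights correspond bijectively to critical points of $\hat Q$ on $\mathcal A$. Local maxima of $\hat\beta$ correspond to local minima of $\hat Q$.

(iii) If there is only one stationary weight, (3) converges to it from every feasible start.

**Proof.** Consider the triples $(a,v,Y)$ with $\|a\|=\|v\|=1$ and $a^TY_iv=0$ for all $i$. They form a manifold of dimension $npW+n_1+n_2-n<npW$, whose projection to the data space is null. By compactness, $\hat Q(a,v)\ge\epsilon\|a\|^2\|v\|^2$ for a random $\epsilon>0$. This proves (i), and (ii) follows from (2).

The map (3) is continuous. It strictly increases $\hat\beta$ except at its fixed points, which are the stationary weights. Its iterates therefore remain in a compact set, and every limit point is fixed. This proves (iii). ∎

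The next two assumptions are in force in Sections 3 and 4.

**Assumption 1** (separability). $R_l=r_l\Sigma$, where $\Sigma\succ0$ and $\mathcal R=[r_{i-j}]_{i,j\le W}\succ0$.

**Assumption 2.** As $N\to\infty$, $W/N\to\rho_1>0$ and $p/N\to\rho_2>0$, with $\rho_1+\rho_2<1$.

**Remark 1.** Assumption 1 covers independent observations and variables that share a common autocorrelation function. The matrices $\Sigma$ and $\mathcal R$ may be arbitrarily ill-conditioned. The chart itself makes no use of separability.

**Definition 1.** Let
$$D=\rho_1-\rho_2,\qquad \Delta=(1-\rho_1-\rho_2)^2-4\rho_1\rho_2=1-2(\rho_1+\rho_2)+D^2 .$$
The training regime is *regular* if $4\Delta>(1-D^2)^2$, that is, if
$$8(\rho_1+\rho_2)<3+6D^2-D^4. \tag{4}$$
It is *irregular* if the reverse strict inequality holds. When $\Delta>0$, we write $t_*=\sqrt\Delta$.

We measure a stationary weight $a$, with $v=v(a)$, by
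$$t=\sqrt{\hat Q/Q},\qquad x_1=(a^T\mathcal Ra)(\mathbf 1^T\mathcal R^{-1}\mathbf 1)-1,\qquad x_2=(v^T\Sigma v)(\xi^T\Sigma^{-1}\xi)-1 .$$
These three numbers determine its true and apparent detectability indices:
$$\frac{\beta(a)}{\beta^*}=\frac1{1+x_1},\qquad \frac{\hat\beta(a)}{\beta^*}=\frac1{t^2(1+x_1)(1+x_2)}. \tag{5}$$

## 3. Analysis of the stationary weights

### 3.1. A counting formula

Let $G\in\mathbb R^{n_1\times n_2}$ and $J_j\in\mathbb R^{n_3\times n_j}$, $j=1,2$, have independent $\mathbb N(0,1/n)$ entries. With $J=[J_1\ J_2]$ and $G_\sigma=G-\sigma e_1e_1^T$, define
$$M(t,\sigma)=\begin{bmatrix}0&G_\sigma&J_1^T\\G_\sigma^T&0&J_2^T\\J_1&J_2&-tI\end{bmatrix},\qquad H(t,\sigma)=\frac{J^TJ}{t}+\begin{bmatrix}0&G_\sigma\\G_\sigma^T&0\end{bmatrix}.$$
The matrix $H$ is a Schur complement of $M$, and $\det M=(-t)^{n-1}\det H$. Also put
$$\omega_n(t,x)=K_ne^{-nt^2(1+x_1+x_2)/2}\prod_{j=1}^2\frac{x_j^{n_j/2-1}}{(1+x_j)^{(n_j+1)/2}},\qquad K_n=\frac{2(n/2)^{(n+n_1+n_2)/2}}{\Gamma(\frac n2)\Gamma(\frac{n_1}2)\Gamma(\frac{n_2}2)},$$
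where $\Gamma(\cdot)$ is the gamma function.

**Proposition 2.** Let $N\ge p+W$. Each stationary weight has an associated block matrix $M$, defined up to orthogonal changes of basis within the three blocks. Its Schur complement $H$ is congruent to the Hessian of $\hat Q$ on $\mathcal A$. Almost surely all these Hessians are nonsingular. For every nonnegative $\phi$ invariant under those changes of basis,
$$\mathbb E\sum_{a\ \mathrm{stationary}}\phi(t,x,M)=\int_{(0,\infty)^3}\omega_n(t,x)\,\mathbb E\big[\phi(t,x,M)\,|\det M|\big]\,dt\,dx, \tag{6}$$
where $M=M(t,t\sqrt{x_1x_2})$ on the right.

**Proof.** After whitening, rotating and rescaling, the $Y_i$ have independent standard normal entries and the constraints are $e_1^Ta=e_1^Tv=1$. In these coordinates, $\|a\|^2=1+x_1$ and $\|v\|^2=1+x_2$. Consider
$$\mathcal Y(a,v,w)=n^{-1/2}\sum_iw_i\,a^TY_iv,\qquad (a,v)\in\mathcal A,\quad\|w\|=1 .$$
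Its two critical values in $w$ are $\pm\hat Q^{1/2}$. Hence its critical points with positive value correspond to the stationary weights.

Fix a point and put $\bar a=a/\|a\|$ and $\bar v=v/\|v\|$. The vectors $s_1=\|a\|e_1-\bar a$ and $s_2=\|v\|e_1-\bar v$ are orthogonal to $\bar a$ and $\bar v$, respectively, and $\|s_j\|^2=x_j$. For $(y_1,y_2,y_3)\in\bar a^\perp\times\bar v^\perp\times w^\perp$, use the local coordinates
$$\Big(\|a\|\big[(1-s_1^Ty_1)\bar a+y_1\big],\ \ \|v\|\big[(1-s_2^Ty_2)\bar v+y_2\big],\ \ \sqrt{1-\|y_3\|^2}\,w+y_3\Big).$$
They respect the constraints and have Jacobian $\prod_{j=1}^2(1+x_j)^{(n_j+1)/2}$ at the origin.

Expand the trilinear form in orthonormal bases beginning with $\bar a$, $\bar v$ and $w$. Denote its coefficients of order zero, one and two by $t$, $(g_1,g_2,g_3)$ and $(G,J_1,J_2)$. All their entries are independent $\mathbb N(0,1/n)$.

After division by the constant $\|a\|\|v\|$, the gradient of $\mathcal Y$ is
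$$(g_1-ts_1,\ g_2-ts_2,\ g_3).$$
It is nondegenerate, and the joint density of value and gradient at $(t,0)$ is
$$(n/2\pi)^{(n+n_1+n_2)/2}e^{-nt^2(1+x_1+x_2)/2}.$$
When the gradient vanishes, the second-order term is
$$y_1^T(G-ts_1s_2^T)y_2+y_3^T(J_1y_1+J_2y_2)-t\|y_3\|^2/2 .$$
Rotating each $s_j$ to the first axis gives the Hessian $M(t,t\sqrt{x_1x_2})$. Maximizing over $y_3$ gives its Schur complement $H$. Now apply Lemma 1, and integrate over $w$ and the angular parts of $a-e_1$ and $v-e_1$. This yields (6). ∎

Let $\mathcal N_+$ count the stationary weights with $H\succ0$, which are the local maxima of $\hat\beta$. Let $\mathcal N_-$ count the others. Bézout's theorem bounds both numbers. Since $\hat Q$ is a coercive Morse function on an affine space,
$$\sum_{a\ \mathrm{stationary}}\operatorname{sign}\det H=1,\qquad\text{and hence}\qquad 0\le\mathcal N_++\mathcal N_--1\le2\mathcal N_-. \tag{7}$$

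### 3.2. Growth of the determinant

The following is the standard Dyson equation for a Gaussian matrix with a block variance profile.

**Lemma 3** ([17, 18]). For $t\ge0$ and $z\in\mathbb C_+$, the system
$$\rho_j/m_j=-z-t\delta_{j3}-\sum_{i\ne j}m_i,\qquad j=1,2,3, \tag{8}$$
has a unique solution in $\mathbb C_+^3$. The expected trace of the $j$th diagonal block of $(M(t,0)-z)^{-1}$, divided by $n$, converges to $m_j$. The expected eigenvalue counting measure, divided by $n$, converges to a compactly supported measure $\nu_t$ with Stieltjes transform $m_1+m_2+m_3$.

Define
$$\Lambda_\eta(t)=\int\log|s-i\eta|\,d\nu_t(s),\qquad\Lambda(t)=\lim_{\eta\downarrow0}\Lambda_\eta(t).$$
The kernel of $M(0,0)$ has dimension at least $n_3-n_1-n_2$, so $\Lambda(0)=-\infty$.

For $\tau>0$ and $j=1,2$, put
$$c_j(\tau)=\tfrac12\big(\sqrt{\tau^2+4\rho_j}-\tau\big),\qquad h(\tau)=\tau+c_1+c_2,\qquad\theta(\tau)=\tau+1/h-h .$$
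Then $h'>0$, and
$$\rho_1/c_1=h-c_2,\qquad\rho_2/c_2=h-c_1,\qquad\theta+c_1+c_2=1/h. \tag{9}$$
Thus $(c_1,c_2,-h)$ solves (8) at $z=0$ and $t=\theta(\tau)$.

**Lemma 4.** (i) The set $\{\theta>0\}$ is a half-line. On it, $\theta'$ vanishes at exactly one point $\tau_c$, where it changes from positive to negative. With $t_c=\theta(\tau_c)$, the function $\theta$ maps $(\tau_c,\infty)$ onto $(0,t_c)$.

(ii) For $\tau>\tau_c$, the matrix
$$\mathcal S=\operatorname{diag}\big(1+\rho_1/c_1^2,\ 1+\rho_2/c_2^2,\ 1+h^{-2}\big)-\mathbf 1\mathbf 1^T$$
is positive definite, and $\mathcal S^{-1}\mathbf 1$ has positive entries.

(iii) If $\Delta>0$, then $h(t_*)=1$ and $\theta(t_*)=t_*$. Moreover, $h(\tau_c)<1$ in the regular regime and $h(\tau_c)>1$ in the irregular regime.

**Proof.** The product $k=c_1c_2$ decreases from $\sqrt{\rho_1\rho_2}$ to $0$, with $k'<0$. By (9), $hc_j=\rho_j+k$. Hence
$$h^2=(\rho_1+k)(\rho_2+k)/k,\qquad h\theta=1-\rho_1-\rho_2-2k .$$
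So $\theta>0$ exactly for $0<k<\min\{(1-\rho_1-\rho_2)/2,\sqrt{\rho_1\rho_2}\}$. On this interval,
$$k\,\partial_k\log\theta^2=1-\frac{4k}{1-\rho_1-\rho_2-2k}-\frac k{\rho_1+k}-\frac k{\rho_2+k}.$$
This expression decreases strictly from $1$ and is negative near the right endpoint. Also $\theta\to0$ as $k\to0$. This proves (i).

Since $c_j'=-c_j^2/(c_j^2+\rho_j)$, the reciprocals of the three diagonal terms in (ii) sum to $1-h'+h^2/(1+h^2)$. This is less than $1$ exactly when $\theta'=1-(1+h^{-2})h'<0$. The Sherman–Morrison formula now gives (ii).

If $\Delta\le0$, the regime is irregular and $h>\sqrt{\rho_1}+\sqrt{\rho_2}\ge1$ everywhere. If $\Delta>0$, then $\sqrt{t_*^2+4\rho_1}=1+D$ and $\sqrt{t_*^2+4\rho_2}=1-D$. It follows that
$$h(t_*)=1,\qquad\theta(t_*)=t_*,\qquad\theta'(t_*)=1-\frac{2t_*}{1-D^2}.$$
Thus $t_*>\tau_c$ in the regular regime and $t_*<\tau_c$ in the irregular regime, which proves (iii). ∎

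By Stirling's formula, $n^{-1}\log\omega_n$ converges locally uniformly to
$$U(t,x)=\frac{1+\rho_1+\rho_2}2+\sum_{j=1}^2\frac{\rho_j}2\log\frac{x_j}{\rho_j(1+x_j)}-\frac{t^2}2(1+x_1+x_2).$$
This function is strictly concave in $x$ and is maximal at $x_j=c_j(t)/t$. Its maximum $u(t)$ satisfies
$$u(t)=\frac{1+\rho_1+\rho_2}2+\sum_{j=1}^2\rho_j\log\frac{c_j(t)}{\rho_j}-\frac{t\,h(t)}2,\qquad u'=-h. \tag{10}$$
For all $\tau>0$, define
$$\ell(\tau)=\frac{1-h(\tau)^2}2-\log h(\tau)-u(\tau),\qquad\text{so that}\quad\ell'=h\theta'. \tag{11}$$

**Lemma 5.** For $\tau>\tau_c$, we have $\Lambda(\theta(\tau))=\ell(\tau)$ and $\Lambda'(\theta(\tau))=h(\tau)$. In particular, $\Lambda$ is concave on $(0,t_c)$.

**Proof.** Differentiate (8) in $z$, multiply by $m_j$ and sum over $j$. This gives
$$\frac d{dz}\Big[-\sum_j\rho_j\log m_j+\sum_{i<j}m_im_j\Big]=-\sum_jm_j .$$
The right side is also the derivative of $\int\log(s-z)\,d\nu_t(s)$. Since $m_j\sim-\rho_j/z$ at infinity,
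$$\Lambda_\eta(t)=\sum_{j=1}^3\rho_j\log\frac{\rho_j}{|m_j|}+\operatorname{Re}\sum_{i<j}m_im_j,\qquad z=i\eta. \tag{12}$$

Now let $t=\theta(\tau)$. By Lemma 4(ii) and the implicit function theorem, $(c_1,c_2,-h)$ extends to an analytic solution of (8) near $z=0$, with derivative $\mathcal S^{-1}\mathbf 1$. For small $\eta>0$, its value at $i\eta$ lies in $\mathbb C_+^3$, so it is the solution of Lemma 3. Letting $\eta\downarrow0$ in (12) gives
$$\Lambda(t)=\sum_{j=1}^2\rho_j\log\frac{\rho_j}{c_j}-\log h+c_1c_2-h(c_1+c_2).$$
This equals $\ell(\tau)$, by (10) and the identity $\rho_1+\rho_2=h(c_1+c_2)-2c_1c_2$. The remaining claims follow from (11). ∎

For large $t$, we do not need to identify the correct branch of (8). One tangent line gives a sufficient bound.

**Lemma 6.** In the regular regime, for all $t\ge0$,
$$\Lambda(t)\le L_*(t):=t-t_*-u(t_*).$$

**Proof.** By Lemmas 4 and 5, $L_*$ is the tangent to $\Lambda$ at $t_*$. Concavity gives the claim for $t\le t_*$.

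For $t\ge t_*$, put $\zeta=-m_3(t,i\eta)$. Differentiating the finite-dimensional log-determinant in $t$ and using bounded convergence gives
$$\Lambda_\eta(T)-\Lambda_\eta(t_*)=\int_{t_*}^T\operatorname{Re}\zeta\,dt .$$
It therefore suffices to prove $\limsup_{\eta\downarrow0}\sup_{t\in[t_*,T]}\operatorname{Re}\zeta\le1$.

Put $\tilde\zeta=\zeta-i\eta$ and $s=m_1+m_2=1/\zeta-t-i\eta$. The first two equations of (8) read $\rho_j=\tilde\zeta m_j-m_1m_2$. Eliminating $m_1-m_2$ gives
$$2(\rho_1+\rho_2)\tilde\zeta^2=2\tilde\zeta^3s-\tilde\zeta^2s^2+D^2 .$$
Suppose $\operatorname{Re}\zeta\ge1+\epsilon$ along a sequence with $\eta\to0$ and $t$ convergent in $[t_*,T]$. If $\zeta$ were unbounded, division by $\tilde\zeta^3$ would force the limit of $t$ to be zero. Hence a subsequence converges to a root, with real part greater than $1$, of
$$\pi_t(\zeta)=2t\zeta^3+(t^2-2+2\rho_1+2\rho_2)\zeta^2-2t\zeta+1-D^2 .$$

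However, $\pi_t(\pm1)=t^2-\Delta\ge0$, so $\pi_t$ has a real root at most $-1$. The other two roots then have a positive product, at most $(1-D^2)/(2t)$. By regularity, this is less than $1$.

If these two roots are nonreal, both have modulus less than $1$. If they are real and one exceeds $1$, then $\pi_t(1)\ge0$ forces the other to be at least $1$, contradicting the bound on their product. Thus no root has real part greater than $1$. ∎

For a measurable set $F\subset(0,\infty)^3$, define
$$\mathcal I_n(F)=\int_F\omega_n(t,x)\,\big(\mathbb E|\det M(t,t\sqrt{x_1x_2})|^2\big)^{1/2}\,dt\,dx .$$
By (6), this bounds the expected number of stationary weights with $(t,x)\in F$. We estimate it by regularization and concentration, a standard method for random determinants [19].

**Proposition 3.** Let $I=[0,T]$ or $I=[0,\infty)$. Suppose $\Lambda(t)\le L(t)=l_0+l_1t$ on $I$, with $l_1>0$. For $F\subset\{t\in I\}$,
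$$\limsup n^{-1}\log\mathcal I_n(F)\le\sup_F(U+L).$$

**Proof.** Let $\mathcal D_\eta(t)=\log|\det(M(t,0)-i\eta)|$. The matrix has size at most $2n$, so $\mathcal D_\eta$ is $1/\eta$-Lipschitz in the underlying standard normal variables. The perturbation $M(t,\sigma)-M(t,0)$ has rank at most two and norm $\sigma$. Gaussian concentration therefore gives
$$\big(\mathbb E|\det M(t,\sigma)|^2\big)^{1/2}\le(1+\sigma/\eta)^2\exp\big(\mathbb E\mathcal D_\eta(t)+\eta^{-2}\big).$$

Lemma 3 and bounded spectral second moments give $n^{-1}\mathbb E\mathcal D_\eta\to\Lambda_\eta$. The convergence is locally uniform, because these functions are equi-Lipschitz in $t$. By Dini's theorem, $\max(\Lambda_\eta,L)\downarrow L$ uniformly on compact subsets of $I$. For large $t$, Jensen's inequality gives $n^{-1}\mathbb E\mathcal D_1(t)\le\log(t^2+3)\le L(t)$. Consequently, for every $\epsilon>0$ and all large $n$,
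$$\big(\mathbb E|\det M(t,\sigma)|^2\big)^{1/2}\le(1+\sigma^2)e^{n(L(t)+\epsilon)},\qquad t\in I,\quad\sigma\ge0 .$$

Put $U_0=U-\lim n^{-1}\log K_n$, so that $U_0\le-t^2/2$. The function
$$\omega_0=(1+t^2x_1x_2)\,e^{-t^2(1+x_1+x_2)/2}\prod_{j=1}^2x_j^{-1/2}(1+x_j)^{-1}$$
is integrable. For large $n$, we have everywhere
$$(1+t^2x_1x_2)\,\omega_n\le K_n\,\omega_0\,e^{n(1-\epsilon)U_0}.$$
Finally,
$$(1-\epsilon)U_0+l_1t\le(1-2\epsilon)(U_0+l_1t)+2\epsilon l_1^2 .$$
Integrate over $F$, let $n\to\infty$, and then let $\epsilon\downarrow0$. ∎

### 3.3. Definiteness of the Hessian

**Lemma 7.** Let $\tau>\tau_c$ and $0\le\sigma_0\le(\rho_1\rho_2)^{1/4}$. There is $\epsilon_0>0$ such that $H(t,\sigma)\succeq\epsilon_0I$ except with exponentially small probability, uniformly for $(t,\sigma)$ in a neighborhood of $(\theta(\tau),\sigma_0)$.

**Proof.** Evaluate $h,c_1,c_2$ at $\tau$. For a unit vector $y=(y_1,y_2)$, let $y_{j1}$ be the first coordinate of $y_j$ and let $y_j^\perp$ contain the others. Since $\|Jy\|^2/t\ge2h\|Jy\|-th^2$,
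$$y^THy\ge2\max_{\|w\|=1}\big(hw^TJy+y_1^TGy_2\big)-th^2-2\sigma y_{11}y_{21}.$$
Introduce new scalars $\gamma,\gamma'$ and vectors $g_0,g_j,g_j'$, all with independent $\mathbb N(0,1/n)$ entries. Set
$$\mathcal X=h(w^TJy+\gamma)+y_1^TGy_2+\gamma'\|y_1\|\|y_2\|,$$
$$\mathcal X'=hg_0^Tw+(hg_1+\|y_2\|g_1')^Ty_1+(hg_2+\|y_1\|g_2')^Ty_2 .$$
Their covariance difference, multiplied by $n$, is
$$h^2(1-w^Tw')(1-y^Ty')+\prod_{j=1}^2\big(\|y_j\|\|y_j'\|-y_j^Ty_j'\big).$$
It is nonnegative and vanishes when $y=y'$, so Lemma 2 applies.

Fix $\epsilon>0$. Outside an exponentially small event, $|\gamma|,|\gamma'|\le\epsilon$ and, for all $y$,
$$2\max_w\mathcal X'-th^2-2\sigma y_{11}y_{21}\ge B-\epsilon,$$
where
$$B=2h-th^2-2\sqrt{\rho_1}\|y_1^\perp\|\sqrt{h^2+\|y_2\|^2}-2\sqrt{\rho_2}\|y_2^\perp\|\sqrt{h^2+\|y_1\|^2}-2\sigma y_{11}y_{21}.$$
Indeed, $\|g_0\|$ concentrates at $1$, the Gram matrix of $g_j,g_j'$ concentrates at $\rho_jI_2$, and their first coordinates concentrate at $0$.

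The function $B$ depends continuously on $(t,\sigma)$ and on four real numbers in a compact set. It thus suffices to show $B>0$ at $(\theta(\tau),\sigma_0)$. Apply
$$2\sqrt{\rho_1}\|y_1^\perp\|\sqrt{h^2+\|y_2\|^2}\le\frac{\rho_1}{c_1}\|y_1^\perp\|^2+c_1\big(h^2+\|y_2\|^2\big) \tag{13}$$
and its counterpart with the indices exchanged. By (9),
$$B\ge\frac{\rho_1}{c_1}y_{11}^2+\frac{\rho_2}{c_2}y_{21}^2-2\sigma_0y_{11}y_{21}.$$
This form is positive definite, since $\rho_1\rho_2/(c_1c_2)>\sqrt{\rho_1\rho_2}\ge\sigma_0^2$.

Hence $B=0$ would require $y_{11}=y_{21}=0$ and equality in both versions of (13). Together with $\|y\|=1$, these equalities say that
$$\mathcal S\,(\|y_1\|^2,\|y_2\|^2,h^2)^T=0 .$$
This contradicts Lemma 4(ii). ∎

## 4. Determination of the training size

### 4.1. Uniqueness and loss of the trained weight

**Theorem 1.** Suppose Assumptions 1 and 2 hold and the regime is regular.

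(i) The expected number of stationary weights exceeds one by an exponentially small amount. In particular, except with exponentially small probability, $\hat a$ is the only stationary weight and (3) converges to it from every feasible start.

(ii) At $\hat a$, the following limits hold in probability:
$$\frac{\hat Q}{Q}\to\Delta,\qquad\frac{\beta(\hat a)}{\beta^*}\to\frac{2\sqrt\Delta}{1+D+\sqrt\Delta},\qquad\frac{\hat\beta(\hat a)}{\beta^*}\to\frac1q, \tag{14}$$
where $q=\tfrac12\big(1-\rho_1-\rho_2+\sqrt\Delta\big)$.

**Proof.** By (10), $u+L_*$ is strictly concave, with maximum $0$ at $t_*$. Hence $U+L_*\le0$, with equality only at
$$t=t_*,\qquad x_1=\frac{1+D-t_*}{2t_*},\qquad x_2=\frac{1-D-t_*}{2t_*}. \tag{15}$$
Strict concavity in $x$ shows further that the supremum outside any neighborhood $O$ of (15) is negative. Lemma 6 and Proposition 3 give
$$\mathcal I_n(O^c)\ \text{is exponentially small},\qquad\mathcal I_n\big((0,\infty)^3\big)\le e^{o(n)}. \tag{16}$$
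The first statement and (5) prove (ii).

At (15), we have $t^2x_1x_2=c_1c_2<\sqrt{\rho_1\rho_2}$. Choose $O$ small enough for Lemma 7 to apply with $\tau=t_*$. By (6) and the Cauchy–Schwarz inequality, for some $\epsilon>0$,
$$\mathbb E\mathcal N_-\le\mathcal I_n(O^c)+e^{-\epsilon n}\mathcal I_n(O).$$
This is exponentially small by (16). Statement (i) follows from (7) and Proposition 1. ∎

**Remark 2.** For a linear filter with $p+W$ coefficients, the RMB law gives $\hat Q/Q\to(1-\rho_1-\rho_2)^2$. The additional term $-4\rho_1\rho_2$ in $\Delta$ is the effect of learning the temporal and spatial coefficients jointly.

### 4.2. Finite-sample distribution

Define
$$P_{k,l}(t)=\sum_{j=0}^{\min(k,l)}(-1)^jj!\binom kj\binom lj\frac{(n-1)!}{(n-1-k-l+2j)!}\,\frac{t^{\,n-1-k-l+2j}}{n^{k+l-j}},$$
$$\varphi_n(t,x)=\omega_n(t,x)\big[P_{n_1,n_2}(t)-t^2x_1x_2P_{n_1-1,n_2-1}(t)\big].$$

**Theorem 2.** Under Assumption 1 and $N\ge p+W$, the signed density $\varphi_n$ integrates to one. If Assumption 2 also holds and the regime is regular, then
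$$\sup_F\Big|\mathbb P\{(t,x)(\hat a)\in F\}-\int_F\varphi_n\Big|$$
is exponentially small, where the supremum is over Borel sets.

**Proof.** We use the matching expansion of an expected determinant, as in [20]. A permutation containing a cycle of length at least three contributes zero, because that cycle contains an independent centered entry exactly once. The remaining permutations are matchings that cover the first two blocks.

Each matched pair contributes $-1/n$, except that the pair carrying the entry $G_{11}-\sigma$ contributes $-(1/n+\sigma^2)$. Each unmatched index in the third block contributes $-t$. Counting by the number $j$ of pairs joining the first two blocks gives
$$(-1)^{n-1}\mathbb E\det M(t,\sigma)=P_{n_1,n_2}(t)-\sigma^2P_{n_1-1,n_2-1}(t).$$
By (6),
$$\int_F\varphi_n=\mathbb E\sum_{a\ \mathrm{stationary}}\mathbb 1_F(t,x)\operatorname{sign}\det H .$$
The total mass is one by (7). The point $\hat a$ has positive sign, and there are at most $2\mathcal N_-$ other points. The error is therefore at most $2\mathbb E\mathcal N_-$, which is exponentially small by the proof of Theorem 1. ∎

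### 4.3. Sharpness of the threshold

**Theorem 3.** Suppose Assumptions 1 and 2 hold and the regime is irregular.

(i) The expected number of local maxima of $\hat\beta$ is at least $e^{\epsilon N}$, for some $\epsilon>0$ and all large $N$.

(ii) If $\Delta>0$, there is $t_0>\sqrt\Delta$ such that, except with exponentially small probability, every stationary weight has $\hat Q/Q>t_0^2$. Thus (14) fails even though its expressions are finite and positive.

**Proof.** Put $\Psi=u+\Lambda$ on $(0,t_c)$. Since $h(\tau_c)>1$, we have $t_c<\tau_c$.

(i) Write $h_1=h(t_c)$. By (11) and integration by parts,
$$\Psi(t_c-)=u(t_c)+\ell(\tau_c)=\frac{h_1^2-1}2-\log h_1+\int_{t_c}^{\tau_c}(t_c-\theta)\,h'\,d\tau>0 .$$
Choose $t_1<t_c$ with $\Psi(t_1)>0$, and put $x_j=c_j(t_1)/t_1$. Then $t_1^2x_1x_2<\sqrt{\rho_1\rho_2}$. On a small neighborhood $O$ of this point, Lemma 7 applies and $U+\Lambda$ is bounded below by a positive constant.

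Fix a small $\eta>0$. Uniformly on $O$, the following hold together with probability at least $1/2$ for large $n$:
$$H\succeq\epsilon_0I,\qquad\|J\|\le3,\qquad\mathcal D_\eta(t)\ge n(\Lambda(t)-\eta).$$
The last bound uses concentration and $\Lambda_\eta\ge\Lambda$. On this event, block inversion gives $\|M^{-1}\|\le C$, with $C$ independent of $n$ and $\eta$. Hence
$$\log|\det M|\ge\log|\det(M-i\eta)|-nC^2\eta^2\ge n\big(\Lambda(t)-\eta-C^2\eta^2\big)-2\log(1+\sigma/\eta).$$
Integrating (6) over $O$, with $\eta$ sufficiently small, proves (i).

(ii) Here $t_*<\tau_c$ and $\theta(t_*)=t_*$. There is therefore $\tau_1>\tau_c$ with $\theta(\tau_1)=t_*$, and $\theta>t_*$ on $(t_*,\tau_1)$. Thus
$$\Psi(t_*)=\ell(\tau_1)-\ell(t_*)=-\int_{t_*}^{\tau_1}(\theta-t_*)\,h'\,d\tau<0 .$$
Choose $t_0\in(t_*,t_c)$ with $\Psi(t_0)<0$, and let $L$ be the tangent to $\Lambda$ at $t_0$. By Lemma 5, $\Lambda\le L$ on $[0,t_0]$, and the slope of $L$ exceeds $h(\tau_c)$. Since $u'=-h$ and $t_0<\tau_c$, the function $u+L$ increases on $(0,t_0]$. Consequently,
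$$\sup_{t\le t_0}(U+L)=\Psi(t_0)<0 .$$
Proposition 3 and Markov's inequality complete the proof. ∎

### 4.4. False alarm and detection rates

**Theorem 4.** Suppose Assumptions 1 and 2 hold and the regime is regular. Fix $\alpha\in(0,1)$. Let the test window be independent of the training data, with every observation shifted by $f\xi$, where
$$2\beta^*f^2/\sqrt{2p}\to b\in[0,\infty).$$
With the weight $\hat a$, the alarm probability of (1) converges to
$$\Phi\Big(\frac{(1-\rho_2)^{3/2}}q\,b-z_\alpha\Big). \tag{17}$$
In particular, the false alarm rate converges to $\alpha$.

With the population-optimal weight in (1), the limit is $\Phi(\sqrt{1-\rho_2}\,b-z_\alpha)$. This is strictly smaller than (17) when $b>0$.

**Proof.** Let $V=J_2^TJ_2$ and $\mu_N=pN/(N-p)$. First take $J_2$ Gaussian, as on the right of (6). For each $\epsilon>0$, the following hold except with exponentially small probability:
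$$\lambda_{\min}(V)\ge\tfrac14(1-\sqrt{\rho_2})^2,\qquad|\operatorname{tr}V^{-1}-\mu_N|\le\epsilon\sqrt p,\qquad\Big|\operatorname{tr}V^{-2}-\frac p{(1-\rho_2)^3}\Big|\le\epsilon p. \tag{18}$$

The first is the smallest singular value bound. After truncating the eigenvalues at that level, both traces are $O(1)$-Lipschitz functions of standard normal variables, so they concentrate as claimed. Their centers follow from the inverse Wishart mean $\mathbb E\operatorname{tr}V^{-1}=nn_2/(n-n_2-2)=\mu_N+O(1)$ and the Marchenko–Pastur law. Truncation changes the first mean by $o(1)$, because the second moment is polynomially bounded.

By (6), (16) and the Cauchy–Schwarz inequality, (18) also holds with probability tending to one for the matrix $V$ associated with $\hat a$.

Write $(X-\bar X)^T\hat a=Z+f\xi$. Conditionally on the $Y_i$, the vector $Z$ is centered Gaussian with covariance $(1+1/N)\tilde\Sigma(\hat a)$. In the coordinates of Proposition 2, stationarity gives
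$$\frac{\tilde S(\hat a)}{\|\hat a\|^2}=\begin{bmatrix}t&ts_2^T\\0&J_2\end{bmatrix}^T\begin{bmatrix}t&ts_2^T\\0&J_2\end{bmatrix}.$$
Hence, for a standard normal vector $(g_0,g)$ independent of the $Y_i$,
$$Z^T\tilde S^{-1}Z=\Big(1+\frac1N\Big)\Big[\frac{g_0^2}{t^2}+(g-g_0s_2)^TV^{-1}(g-g_0s_2)\Big]=g^TV^{-1}g+O_P(1).$$
Put $\varsigma_N=\sqrt{2p/(1-\rho_2)^3}$. By (18) and Lyapunov's theorem, $(Z^T\tilde S^{-1}Z-\mu_N)/\varsigma_N$ is asymptotically standard normal.

The fault adds $4f\hat\beta\,v^TZ+2f^2\hat\beta$ to the statistic. The first term has conditional variance $8(1+1/N)f^2\hat\beta/t^2=O_P(\sqrt p)$, so it is $o_P(\varsigma_N)$. By Theorem 1, the second term divided by $\varsigma_N$ converges to $b(1-\rho_2)^{3/2}/q$. The normal approximation to the $F$ distribution gives $(\delta^2-\mu_N)/\varsigma_N\to z_\alpha$. This proves (17).

For the population-optimal weight, $T^2$ is a scaled noncentral $F$ variable with noncentrality $2\beta^*f^2N/(N+1)$. Its normal approximation gives the second limit, as in [6]. The comparison follows from $q<1-\rho_1-\rho_2<1-\rho_2$. ∎

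**Remark 3.** Training lowers the true index $\beta$, but it also narrows the estimated acceptance ellipsoid along $\xi$. When $p$ is large, this costs asymptotically nothing in false alarms. The comparison concerns charts of the form (1) and faults in the assumed direction. It does not assert optimality among all detectors that know $\xi$.

## 5. Generalization to nonseparable processes with few variables

Setting $\rho_2=0$ in (14) gives $q=\sqrt\Delta=1-\rho_1$. The resulting limits for $\hat Q/Q$ and $\hat\beta/\beta^*$ hold without separability. Let $\kappa$ be the condition number of $\Gamma$.

**Theorem 5.** Let the process be stationary Gaussian with arbitrary $\Gamma\succ0$. Suppose $W/N\to\rho_1\in[0,1)$ and $p\log(N\kappa)=o(N)$. Then, at $\hat a$ and in probability,
$$\hat Q/Q\to(1-\rho_1)^2,\qquad\hat\beta/\beta^*\to(1-\rho_1)^{-1}.$$
If $p$ is fixed, the false alarm rate of (1) on an independent window has lower limit at least
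$$\mathbb P\{\chi_1^2>(1-\rho_1)^2\chi^2_{p,\alpha}\}, \tag{19}$$
where $\chi^2_{p,\alpha}$ is the upper $\alpha$-quantile of $\chi_p^2$.

**Proof.** Scale so that $I\preceq\Gamma\preceq\kappa I$. For a fixed unit vector $v$, let
$$\hat\Gamma_v=\frac1n\sum_iY_ivv^TY_i^T,\qquad a_v=\frac{\hat\Gamma_v^{-1}\mathbf 1}{\mathbf 1^T\hat\Gamma_v^{-1}\mathbf 1},\qquad Q_v=\min_{\mathbf 1^Ta=1}Q(a,v).$$
The Wishart regression identities underlying the RMB law [3, 21] give
$$\frac{\hat Q(a_v,v)}{Q_v}\sim\frac{\chi^2_{n-n_1}}n,\qquad\frac{Q(a_v,v)}{Q_v}\sim1+\frac{\chi^2_{n_1}}{\chi^2_{n-n_1+1}},$$
with independent variables in the last quotient. Except with exponentially small probability, these ratios are within $\epsilon$ of $1-\rho_1$ and $(1-\rho_1)^{-1}$, and $\hat\Gamma_v\succeq\frac14(1-\sqrt{\rho_1})^2I$.

For any fixed $C$, an $(N\kappa)^{-C}$-net of the unit sphere has $e^{o(N)}$ points. The estimates thus hold simultaneously on the net. By Markov's inequality, $n^{-1}\sum_i\|Y_i\|_F^2\le N^3\kappa$ with probability tending to one. On these events, both ratios have Lipschitz constants near each net point bounded by a fixed power of $N\kappa$. Taking $C$ large extends the estimates to all unit vectors, and homogeneity extends them to all $v\ne0$. Minimizing over $\xi^Tv=1$ proves both limits.

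Finally, in the absence of a fault, the Cauchy–Schwarz inequality gives $T^2\ge(v^TZ)^2/\hat Q$ with $v=v(\hat a)$. Conditionally on the $Y_i$, the right side is distributed as $(1+1/N)(Q/\hat Q)\chi_1^2$. Since $\delta^2\to\chi^2_{p,\alpha}$, (19) follows. ∎

## 6. Numerical illustration

The values below are evaluations of the limiting formulas, not simulations. For a separable process with $W=p$, condition (4) becomes $\lim N/p>16/3$. The nonsingularity assumption in [1] would require $N>p^2$.

| $N/p$ | $\hat Q/Q$ | $\beta(\hat a)/\beta^*$ | $\hat\beta(\hat a)/\beta^*$ |
|---|---|---|---|
| $20$ | $0.800$ | $0.944$ | $1.115$ |
| $10$ | $0.600$ | $0.873$ | $1.270$ |
| $6$ | $0.333$ | $0.732$ | $1.608$ |
| $\downarrow16/3$ | $1/4$ | $2/3$ | $16/9$ |

Near the threshold, the index computed from the training data is $8/3$ times the true index of the selected weight.

With few variables, reuse of the data also affects the control limit. For $p=4$, $\alpha=0.01$ and $W/N\to1/2$, the lower bound (19) is about $6.8\%$.

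## 7. Conclusion and future perspective

For separable Gaussian processes in proportional dimension, the OWMA-TCC can be trained from a number of windows proportional to $p+W$. Under (4), its weight is unique with high probability, its loss is explicit, and its nominal control limit is asymptotically correct. Under the reverse strict inequality, the loss formula fails and the expected number of local optima is exponential.

Several questions remain open. Theorem 3(i) concerns an expectation and does not show that a typical training set has many local optima. We have not determined the optimal value in the irregular regime or the behavior on its boundary. Non-Gaussian observations, and nonseparable processes with both $W$ and $p$ proportional to $N$, also remain to be studied.
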